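\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage,times}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{mydef}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Nm}{\mathcal{N}}

\begin{document}

\title{Pointwise Convergence of General Splines in Banach Spaces:\\ Critical Scaling and a Characterization of Hilbert Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate an element of the dual $\X$ of a separable Banach space from $n$ bounded iid linear observations with Gaussian noise, and judge an estimator by its values at linear functionals.
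We first consider splines with penalty $n^{-p}\|\mu\|^r$, $r>1$.
Unless the type and cotype indices of the predual both equal $2$, the critical exponent for consistency under all designs is $p=1-1/\tau\le\frac12$, where $\tau$ is the type index.
For the quadratic penalty in a Hilbert space one may take $p=1$, and the spline is then consistent for every functional and $\sqrt n$-consistent for every functional with a finite information bound.
We prove that estimators of any kind with these two properties, in mean square, exist for every design if and only if $\X$ is isomorphic to a Hilbert space.
The worst-case price of using one estimator for all functionals is polynomially equivalent to the distance from $\X$ to Hilbert space.
For regression in $W^{m,q}(0,1)$, $1<q<\infty$, with uniform design, such estimators exist only when $q=2$.
\end{abstract}

\section{Introduction}\label{sec:Intro}

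Let $\Y$ be a Banach space and $\X=\Y^*$. In the general spline problem one observes pairs $(L_i,y_i)\in\Y\times\R$ with
\begin{equation}\label{eq:model}
y_i=L_i\mu^\dagger+\epsilon_i,\qquad i=1,\dots,n,
\end{equation}
and estimates $\mu^\dagger\in\X$ by a minimizer $\mu^n$ of
\begin{equation}\label{eq:fn}
f_n(\mu)=\frac1n\sum_{i=1}^n(y_i-L_i\mu)^2+\lambda_n\|\mu\|^r .
\end{equation}
Throughout, $\Y$ is separable, $r>1$, the $L_i$ are bounded and iid, and the noise is Gaussian.
The classical case is that of a Hilbert space and $r=2$ \cite{wahba90}.
Other norms express other prior information, such as sparsity or inhomogeneous smoothness \cite{unser21}.
We say that the estimators converge \emph{pointwise} if $F(\mu^n)\to F(\mu^\dagger)$ in probability for each $F\in\Y$.

Thorpe and Johansen \cite{thorpe18} proved pointwise convergence in a Hilbert space for $\lambda_n=n^{-p}$, $0<p\le\frac12$, by bounding $\|\mu^n\|$ and applying $\Gamma$-convergence.
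They describe $\frac12$ as critical because $\E\|\mu^n\|^2$ can diverge beyond it.
A random sequence can, however, converge pointwise while its norm diverges, and Hilbert space splines do converge pointwise up to $p=1$.
The special role of $\lambda_n\asymp n^{-1}$ goes back to the minimax results of Speckman and Li \cite{li82}, and Tuo and Zou \cite{tuo24} have developed it for Sobolev kernels.
Lemma~\ref{lem:modulus} below contains the form that we need.

The range $p>\frac12$ matters in practice, because undersmoothing is the usual way to remove bias from a plug-in estimate \cite{goldstein92}.
At $p=1$ a single Hilbert space spline is consistent for all functionals, converges at rate $n^{-1/2}$ for all functionals with a finite information bound, and is minimax up to a constant for each of them.
This paper asks how much of that depends on the Hilbert structure.

Our first result concerns the spline itself.
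Let $\tau\le2\le\bar\tau$ be the type and cotype indices of $\Y$.
For $0<p<1-1/\tau$ the minimizers are bounded and converge pointwise.
We show that if $(\tau,\bar\tau)\ne(2,2)$ and $p>1-1/\tau$, then there are a design, a truth and a functional for which $F(\mu^n)$ is not even bounded in probability.
For example, in $L^q(0,1)$ with $1<q<\infty$, $q\neq2$, a positive exponent $p$ gives convergence for all designs exactly when
\[ p\le\min\{1/2,\,1/q\}. \]
So the exponent $\frac12$ of \cite{thorpe18} is the true threshold for every $1<q<2$, although it is not the threshold for the quadratic penalty at $q=2$.

Our second result shows that no other method can recover what is lost.
If $\X$ is not isomorphic to a Hilbert space, then there is a design for which no sequence of estimators is, in mean square, both consistent for all functionals and $\sqrt n$-consistent for those with a finite information bound.
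This covers arbitrary penalties, data-driven $\lambda_n$, debiasing and Bayesian methods, even when the design distribution is known.
Quantitatively, let $\kappa(\X)$ be the factor lost, for the worst design, by using one estimator for all functionals, and let $d(\X)$ be the Banach--Mazur distance to Hilbert space. We prove
\[ c\,d(\X)^{1/5}-1\le\kappa(\X)\le\sqrt2\,d(\X). \]
This is a converse to the theorem of Speckman and Li: if simultaneous minimaxity holds for all designs, then the unit ball is within a constant factor of an ellipsoid.

There are three related bodies of work.
Sufficient conditions for the consistency of Banach space regularization in terms of type are given by Combettes, Salzo and Villa \cite{combettes18}, and our sufficient condition is a routine combination of that idea with the argument of \cite{thorpe18}.
For a single functional the minimax risk over a convex set is described by a modulus of continuity \cite{ibragimov85,donoho94}, and finitely many such estimates can be reconciled at a logarithmic cost \cite{juditsky20}.
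Closest in aim are Bickel and Ritov \cite{bickel03}, who study when an estimator can attain the optimal rate in norm together with the parametric rate for a class of functionals.
We borrow their term ``plug-in'' but require no convergence in norm.
We know of no earlier result showing that the existence of such estimators determines the geometry of the parameter space.

Section~\ref{sec:Prelim} collects the facts about Banach spaces that we use and sets out the model.
Section~\ref{sec:Cons} states and proves the main results.
Section~\ref{sec:Ex} shows that the obstruction already appears in ordinary regression with uniformly distributed points.

\section{Preliminary Material}\label{sec:Prelim}

\subsection{Notation}

All spaces are real, and a norm and its dual norm are denoted by the same symbol.
We use $O_p$ and $o_p$ in their usual senses.
The letters $g,g_1,g_2,\dots$ denote independent standard normal variables.
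For a Banach space $E$, $d(E)$ is the infimum of those $D$ for which some Hilbert norm satisfies $\|x\|\le\|x\|_H\le D\|x\|$.
It is finite exactly when $E$ is isomorphic to a Hilbert space.
We recall that $d(E^*)=d(E)$, and that $d(E)$ is the supremum of $d(E')$ over finite dimensional subspaces $E'\subset E$ \cite[Chapter 2]{pisier86}.

\subsection{Type and Cotype}

A space $\Y$ has type $t\in[1,2]$ if $\E\|\sum\pm x_i\|\le C(\sum\|x_i\|^t)^{1/t}$ for all finite families, the signs being independent and uniform.
It has cotype $t\in[2,\infty]$ if the reverse inequality holds with a positive constant.
The \emph{type index} $\tau$ is the supremum of its types and the \emph{cotype index} $\bar\tau$ is the infimum of its cotypes.
For $L^s(0,1)$ with $1\le s<\infty$ they are $\min\{s,2\}$ and $\max\{s,2\}$, and both are attained.
We use three known results.

\begin{theorem}[Maurey--Pisier \cite{maurey76}; see {\cite[Chapter 13]{milman86}}]\label{thm:MP}
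Let $\Y$ be infinite dimensional and $s\in\{\tau,\bar\tau\}$. For all $k$ and $\delta>0$ there is a linear map $\iota:\ell_s^k\to\Y$ with $(1-\delta)\|z\|_s\le\|\iota z\|\le\|z\|_s$.
\end{theorem}

In particular $\bar\tau=\infty$ implies $\tau=1$, since $\ell_1^k$ embeds isometrically in $\ell_\infty^{2^k}$.

\begin{theorem}[Stabilization principle; see \cite{odell93}]\label{thm:stab}
Let $1\le s<\infty$. For all $k$ and $\delta>0$ there is an $N$ such that every $1$-Lipschitz function on $\ell_s^N$ oscillates by less than $\delta$ on the unit sphere of some subspace spanned by $k$ disjointly supported non-zero vectors.
\end{theorem}

\begin{theorem}[Kwapie\'n \cite{kwapien72}; see {\cite[Chapter 3]{pisier86}}]\label{thm:Kw}
Let $T_2$ and $C_2$ be the smallest constants such that
\[ C_2^{-2}\sum\|x_i\|^2\le\E\Big\|\sum g_ix_i\Big\|^2\le T_2^2\sum\|x_i\|^2 \]
for all finite families in $E$. Then $d(E)\le T_2C_2$.
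\end{theorem}

The first two results are used in the following form.

\begin{lemma}\label{lem:embed}
Let $s\in\{\tau,\bar\tau\}$ be finite. Let $\Y_0$ be a finite dimensional subspace and $\Y_1$ a finite codimensional subspace of an infinite dimensional space $\Y$. For all $k$ and $\delta\in(0,1)$ there is a linear map $\iota:\ell_s^k\to\Y_1$ with $(1-\delta)\|z\|_s\le\|\iota z\|\le\|z\|_s$ and
\begin{equation}\label{eq:radial}
\|y+\iota z'\|\le\|y+\iota z\|+\delta(\|y\|+\|z\|_s)\qquad\text{for }y\in\Y_0,\ \|z'\|_s=\|z\|_s .
\end{equation}
\end{lemma}

\begin{proof}
Disjointly supported vectors in $\ell_s$ span an isometric copy of an $\ell_s$ space.
Start from Theorem~\ref{thm:MP} in a very large dimension.
If $\Y_1$ has codimension $l$, then every group of $l+1$ coordinates supports a unit vector that is mapped into $\Y_1$, so we may assume that the range lies in $\Y_1$.
In \eqref{eq:radial} we may take $\|z\|_s=1$, and there is then nothing to prove if $\|y\|\ge2/\delta$.
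Apply Theorem~\ref{thm:stab} with tolerance $\delta/3$ successively to the functions $z\mapsto\|y+\iota z\|$, where $y$ runs through a finite $\delta/3$-net of $\{y\in\Y_0:\|y\|\le2/\delta\}$.
\end{proof}

\subsection{The Spline Framework}

\noindent\textbf{Assumptions:}
\begin{enumerate}
\item\label{ass:space} $\Y$ is a separable infinite dimensional Banach space and $\X=\Y^*$.
\item\label{ass:design} The $L_i$ are iid with law $\phi$ on the closed unit ball of $\Y$, and
\[ |\nu|_\phi^2:=\int(L\nu)^2\,\phi(\mathrm dL)>0\qquad\text{for all }\nu\in\X\setminus\{0\}. \]
We call such a law a \emph{design}.
\item\label{ass:noise} The $\epsilon_i$ are iid standard normal and independent of the $L_i$.
\end{enumerate}

Every infinite dimensional separable reflexive $\X$ is included, with $\Y=\X^*$, as are $\ell^1$ and the space of measures on $[0,1]$.
Balls in $\X$ are weak$^*$ compact and metrizable, and $|\cdot|_\phi$ is weak$^*$ continuous on them by dominated convergence. Hence
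\begin{equation}\label{eq:ident}
\inf\{|\nu|_\phi:\|\nu\|\le M,\ |F(\nu)|\ge\delta\}>0\qquad\text{for all }F\in\Y\text{ and }M,\delta>0 .
\end{equation}

An \emph{estimator} is an $\X$-valued function $\hat\mu^n$ of the first $n$ observations such that $F(\hat\mu^n)$ is measurable for each $F\in\Y$. Its risk is
\[ \Risk_n(F,\mu)=\big(\E_\mu[F(\hat\mu^n-\mu)^2]\big)^{1/2}, \]
where the subscript indicates that $\mu^\dagger=\mu$.
For $\lambda_n>0$ the functional \eqref{eq:fn} has a minimizer by weak$^*$ compactness. If there are several, $\mu^n$ denotes any fixed measurable choice depending only on the data.

The dual norm $|F|_\phi=\sup\{F(\nu):|\nu|_\phi\le1\}$ is the square root of the information bound for $F(\mu^\dagger)$. We call $F$ \emph{regular} if it is finite. Define
\[ \omega_t(F)=\sup\{F(\nu):\|\nu\|^2+t|\nu|_\phi^2\le1\}. \]
Clearly $\omega_t(F)\le\min\{\|F\|,t^{-1/2}|F|_\phi\}$, and $\omega_t(F)\to0$ as $t\to\infty$ by \eqref{eq:ident}.
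The next lemma is a random design version of results in \cite{li82,ibragimov85,donoho94}.

\begin{lemma}\label{lem:modulus}
Let Assumptions \ref{ass:space}--\ref{ass:noise} hold.
\begin{enumerate}[label=(\roman*)]
\item For known $\phi$, the minimax root mean square error for the number $F(\mu^\dagger)$ over $\|\mu^\dagger\|\le1$ lies between $c\,\omega_n(F)$ and $\sqrt2\,\omega_n(F)$, where $c>0$ is absolute.
\item If $\X$ is a Hilbert space, $r=2$ and $\lambda_n\ge1/n$, then the spline satisfies
\[ \Risk_n(F,\mu)\le\sqrt2\max\{1,\|\mu\|\}\,\omega_{1/\lambda_n}(F). \]
\end{enumerate}
\end{lemma}

\begin{proof}
For $h\in L^2(\phi)$ put $F_h=\int h(L)L\,\phi(\mathrm dL)$. The Hahn--Banach theorem in $\X\oplus_2L^2(\phi)$ gives
\begin{equation}\label{eq:dual}
\omega_t(F)^2=\min_h\big\{\|F-F_h\|^2+t^{-1}\|h\|_{L^2(\phi)}^2\big\}.
\end{equation}
On the unit ball, $\frac1n\sum h(L_i)y_i$ has bias at most $\|F-F_h\|$ and variance at most $\frac2n\|h\|_{L^2(\phi)}^2$. This is the upper bound in (i).
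If $\|\nu\|^2+n|\nu|_\phi^2\le1$, then the laws of the data under $\nu$ and $-\nu$ have Kullback--Leibler divergence at most $2$, and Le Cam's two point method gives the lower bound.

In (ii) we have $F(\mu^n)=\sum w_iy_i$, where $w$ minimizes $J(w)=\|F-\sum w_iL_i\|^2+n\lambda_n\sum w_i^2$.
Given the $L_i$, the mean square error is at most $\max\{1,\|\mu\|^2\}J(w)$.
Comparison with the weights $h(L_i)/n$ gives $\E J(w)\le\|F-F_h\|^2+(n^{-1}+\lambda_n)\|h\|_{L^2(\phi)}^2$. Now use \eqref{eq:dual}.
\end{proof}

\section{Consistency}\label{sec:Cons}

We state the three main results first. The first identifies the scaling regime for the spline.

\begin{theorem}\label{thm:scaling}
Let Assumptions \ref{ass:space}--\ref{ass:noise} hold, let $r>1$ and $\lambda_n>0$, and let $\tau,\bar\tau$ be the indices of $\Y$.
\begin{enumerate}[label=(\roman*)]
\item Suppose $\Y$ has type $t>1$, $\lambda_n\to0$ and $\liminf n^{1-1/t}\lambda_n>0$. Then $F(\mu^n)\to F(\mu^\dagger)$ in probability for every design, every $\mu^\dagger\in\X$ and every $F\in\Y$.
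\item Suppose $(\tau,\bar\tau)\ne(2,2)$ and $\liminf n^{1-1/\tau}\lambda_n=0$. Then there are a design, a $\mu^\dagger\in\X$ and an $F\in\Y$, none depending on $n$, such that $F(\mu^n)$ is not bounded in probability.
\end{enumerate}
\end{theorem}

When $(\tau,\bar\tau)\neq(2,2)$ and $\Y$ has type $\tau$, the two parts decide every sequence $\lambda_n\to0$.
This is the case for $\X=L^q(0,1)$ and $\X=W^{m,q}(0,1)$, $1<q<\infty$, $q\ne2$, with any equivalent norm.
For $\X=\ell^1$ we have $\tau=1$, so no sequence tending to zero works for all designs.

The other two results concern arbitrary estimators, which may depend on $\phi$.

\begin{mydef}
A sequence of estimators has the \emph{plug-in property} for a design if, for every $\mu\in\X$,
\[ \Risk_n(F,\mu)\to0\ \text{ for all }F\in\Y,\qquad \Risk_n(F,\mu)=O(n^{-1/2})\ \text{ for all regular }F\in\Y . \]
No uniformity in $\mu$ or $F$ is required.
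\end{mydef}

\begin{theorem}\label{thm:plugin}
Under Assumptions \ref{ass:space}--\ref{ass:noise}, every design admits a sequence of estimators with the plug-in property if and only if $\X$ is isomorphic to a Hilbert space.
\end{theorem}

\begin{theorem}\label{thm:price}
Under Assumptions \ref{ass:space}--\ref{ass:noise} define
\[ \kappa(\X)=\sup_{\phi,\,n}\ \inf_{\hat\mu^n}\ \sup_{F\ne0}\ \sup_{\|\mu\|\le1}\frac{\Risk_n(F,\mu)}{\omega_n(F)} . \]
Then $c\,d(\X)^{1/5}-1\le\kappa(\X)\le\sqrt2\,d(\X)$ for an absolute constant $c>0$.
\end{theorem}

By Lemma~\ref{lem:modulus}(i), each functional on its own can be estimated with error of order $\omega_n(F)$ in every Banach space.
What fails outside Hilbert space is the possibility of choosing these estimates linearly in $F$.

\begin{remark}
Theorem~\ref{thm:scaling} does not treat $r=1$ or an unpenalized subspace, and it leaves the critical exponent open for general norms with $\tau=\bar\tau=2$.
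Theorems~\ref{thm:plugin} and~\ref{thm:price} have none of these restrictions, but they concern mean square error rather than error in probability.
\end{remark}

\subsection{Bound on Minimizers -- Proof of Theorem~\ref{thm:scaling}(i)}

Put $W_n=\frac1n\sum\epsilon_iL_i$ and $|\nu|_n^2=\frac1n\sum(L_i\nu)^2$.
By symmetry and type, $\E\|W_n\|\le Cn^{1/t-1}=O(\lambda_n)$.
The inequality $f_n(\mu^n)\le f_n(\mu^\dagger)$ gives
\[ |\mu^n-\mu^\dagger|_n^2+\lambda_n\|\mu^n\|^r\le2\|W_n\|\,\|\mu^n-\mu^\dagger\|+\lambda_n\|\mu^\dagger\|^r . \]
Since $r>1$ we obtain $\|\mu^n\|=O_p(1)$, and then $|\mu^n-\mu^\dagger|_n=o_p(1)$.
The law of large numbers in the separable space of weak$^*$ continuous functions on a ball shows that $|\nu|_n^2\to|\nu|_\phi^2$ uniformly on each ball, almost surely.
Hence $|\mu^n-\mu^\dagger|_\phi=o_p(1)$, and \eqref{eq:ident} completes the proof.\qed

\subsection{Sharpness of the Scaling Regime -- Proof of Theorem~\ref{thm:scaling}(ii)}

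When $\lambda_n$ is too small, many weak observations add a large random linear term to the penalty.
The spline then feels the curvature of the norm at a point far from the origin.
In an $L^s$ space with $s\ne2$ this curvature is very different inside and outside the support of that point, and we use the difference to make the spline fit an observation in the wrong direction.

We begin by making the assertion to be refuted uniform. Here and in the proof that follows, $\PP_{\phi,\mu}$ is the law of the data, and we allow laws $\phi$ that are not designs.

\begin{lemma}\label{lem:baire1}
Suppose $F(\mu^n)=O_p(1)$ for every design, every $\mu^\dagger$ and every $F$.
Then there are a finitely supported probability measure $\phi_0$ on the unit ball, $\mu_0\in\X$, $\varepsilon\in(0,\frac14)$ and $M\ge1$ such that
\begin{equation}\label{eq:uniform}
\PP_{\phi,\mu}(|F(\mu^n)|>M)\le\tfrac14\qquad\text{for all }n,\ \|F\|\le1,\ \|\mu-\mu_0\|\le\varepsilon,
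\end{equation}
whenever $\phi$ is a finitely supported probability measure on the unit ball with $\phi\ge(1-2\varepsilon)\phi_0$.
\end{lemma}

\begin{proof}
The discrete probability measures on the unit ball form a complete metric space $\mathcal P$ in total variation.
Those that charge every point of a fixed countable dense set are designs, and they form a dense $G_\delta$.
For $k\in\mathbb N$ let $A_k$ be the set of $(\phi,\mu,F)\in\mathcal P\times\X\times\Y$ with $\PP_{\phi,\mu}(|F(\mu^n)|>k)\le\frac18$ for all $n$.
The law of $n$ observations is continuous in total variation as a function of $(\phi,\mu)$, and the probability is lower semi-continuous in $F$ by Fatou's lemma. So $A_k$ is closed.
The union of the $A_k$ is residual, so by Baire's theorem one of them contains a ball.
We may take its centre $(\phi_0,\mu_0,F_0)$ with $\phi_0$ finitely supported.
Writing $\delta F=(F_0+\delta F)-F_0$ for a small fixed $\delta$ gives \eqref{eq:uniform}.
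\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scaling}(ii)]
Suppose the conclusion fails, and take $\phi_0,\mu_0,\varepsilon,M$ from Lemma~\ref{lem:baire1}.
We work along a subsequence on which $n^{1-1/\tau}\lambda_n\to0$.
Let $s=\tau$ if $\tau<2$, and $s=\bar\tau$ otherwise. Then $1\le s<\infty$, $s\ne2$ and $\tau=\min\{s,2\}$.

\emph{Step 1: the design.}
Let $\Y_0$ be the span of the support of $\phi_0$.
Choose finitely many unit vectors of $\X$ whose maximum absolute value at each $y\in\Y_0$ is at least $\|y\|/2$.
Let $\Y_1$ be the intersection of their kernels with that of $\mu_0$. Then
\begin{equation}\label{eq:angle}
\|y\|\le2\|y+z\|,\qquad\|z\|\le3\|y+z\|\qquad(y\in\Y_0,\ z\in\Y_1).
\end{equation}
Choose integers $N=N_n$ such that $\bar n=\varepsilon n/N$ tends to infinity so slowly that $\bar n\le\log n$ and $\bar n\,n^{1-1/\tau}\lambda_n\to0$.

In $L^s(0,2)$ let $u=1_{(0,1)}$ and $e=1_{(1,2)}$.
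If $s<2$ let $v_j=N^{1/s}1_{((j-1)/N,\,j/N)}$, and if $s>2$ let $v_j$ be the $j$th Rademacher function on $(0,1)$, for $j\le N$.
These are unit vectors, and by H\"older's or Khintchine's inequality
\begin{equation}\label{eq:upper}
\Big\|\sum c_jv_j\Big\|_s\le CN^{1/\tau-1/2}\Big(\sum c_j^2\Big)^{1/2}.
\end{equation}
All these step functions lie in a space $S_n$ isometric to some $\ell_s^k$.
Embed $S_n$ in $\Y_1$ by Lemma~\ref{lem:embed} with $\delta=1/n$. We suppress $\iota$ from the notation.

Put $\eta=\varepsilon/7$ and $b=\alpha u+\beta e$, where
\[ (\alpha,\beta)=\Big(\frac12,\frac\eta{2M}\Big)\ \text{ if }s<2,\qquad(\alpha,\beta)=\Big(\frac\eta{2M},\frac12\Big)\ \text{ if }s>2 . \]
Then $\|b\|\le1$, and $\mathrm{dist}(b,\Y_0)\ge\frac17$ for $n\ge7$ by \eqref{eq:angle}.
By the Hahn--Banach theorem there is a $\mu^\dagger$, depending on $n$, that agrees with $\mu_0$ on $\Y_0$ and satisfies $b(\mu^\dagger)=\eta$ and $\|\mu^\dagger-\mu_0\|\le\varepsilon$.
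Fix a large number $R$ and let
\[ \phi=(1-2\varepsilon)\phi_0+\varepsilon\delta_b+\frac\varepsilon N\sum_{j=1}^N\delta_{\gamma v_j},\qquad\gamma=\frac R2\,n\lambda_nN^{-1/\tau}\bar n^{-1/2}. \]
As $\gamma=O(n^{1-1/\tau}\lambda_n\bar n^{1/\tau-1/2})\to0$, \eqref{eq:uniform} applies for large $n$. With probability at least $\frac12$, therefore,
\begin{equation}\label{eq:ue}
|u(\mu^n)|\le M\quad\text{and}\quad|e(\mu^n)|\le M .
\end{equation}

\emph{Step 2: the weak observations.}
Let $I$ be the set of $i$ for which $L_i$ is one of the $\gamma v_j$, and let $n_j$ count the occurrences of $\gamma v_j$, so that $\E n_j=\bar n$.
Up to a constant, these observations contribute $Q(\mu-\mu^\dagger)-R\,G_n(\mu)$ to $f_n(\mu)/\lambda_n$, where
\[ Q(\nu)=\frac{R^2\lambda_n}{4\varepsilon}N^{1-2/\tau}\sum_jn_j\,v_j(\nu)^2,\qquad G_n=N^{-1/\tau}\sum_j\sqrt{n_j/\bar n}\;g_jv_j \]
and the $g_j$ are independent of the $n_j$.

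If $\tau=1$ then $Q(\nu)\le C\lambda_n\bar n\|\nu\|^2$, because $\sum n_j\le n$.
If $\tau>1$ the dual form of \eqref{eq:upper} gives $Q(\nu)\le C\lambda_n\|\nu\|^2\max_jn_j$, and $\max_jn_j=O_p(\log n)$.
In both cases
\begin{equation}\label{eq:Q}
\sup_{\|\nu\|\le1}Q(\nu)=o_p(1).
\end{equation}
Since $\E(\sqrt{n_j/\bar n}-1)^2\le1/\bar n$, \eqref{eq:upper} also shows that $\|G_n-N^{-1/\tau}\sum g_jv_j\|_s=o_p(1)$. It follows that, in probability,
\begin{equation}\label{eq:norm}
\|a_0G_n+a_1u+a_2e\|_s\to\Nm(a):=\big(\E|a_0g+a_1|^s+|a_2|^s\big)^{1/s}\qquad(a\in\R^3).
\end{equation}
For $s<2$ this is the law of large numbers.
For $s>2$ it is the Lindeberg theorem for the Rademacher sum with the $g_j$ held fixed, the moments converging by Khintchine's inequality.
As these are seminorms on $\R^3$, the convergence is uniform on bounded sets.

\emph{Step 3: the optimality condition.}
The observations with $i\notin I$ take finitely many values $L_i$, each with a probability bounded below, and these values span $\Y_0\oplus\R b$.
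Their least squares fit is consistent, so by \eqref{eq:angle} it extends to some $\tilde\mu\in\X$ with $\|\tilde\mu-\mu^\dagger\|=o_p(1)$.
From $f_n(\mu^n)\le f_n(\tilde\mu)$ we get
\[ \frac1{n\lambda_n}\sum_{i\notin I}\big(L_i(\mu^n-\tilde\mu)\big)^2+\|\mu^n\|^r\le\|\tilde\mu\|^r+R\,G_n(\mu^n-\tilde\mu)+Q(\tilde\mu-\mu^\dagger). \]
Since $r>1$ and $\lambda_n\to0$, this implies
\begin{equation}\label{eq:constraint}
\|\mu^n\|=O_p(1),\qquad b(\mu^n)=\eta+o_p(1),\qquad\mu^n|_{\Y_0}=\mu_0|_{\Y_0}+o_p(1).
\end{equation}
Let $w=\frac2{n\lambda_n}\sum_i(y_i-L_i\mu^n)L_i$. By convexity $\mu^n$ minimizes $\|\mu\|^r-w(\mu)$, so
\begin{equation}\label{eq:foc}
w(\mu^n)=\|w\|\,\|\mu^n\|,\qquad\|w\|=r\|\mu^n\|^{r-1}.
\end{equation}
Split the sum defining $w$ according to the three parts of $\phi$. By \eqref{eq:Q} and \eqref{eq:constraint},
\[ w=y+z,\qquad y\in\Y_0,\qquad z=RG_n+t_nb+o_p(1)\in S_n \]
for a real random variable $t_n$. By \eqref{eq:angle} and \eqref{eq:foc}, $y$, $z$ and $t_n$ are all $O_p(1)$.

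If $z'\in S_n$ and $\|z'\|_s=\|z\|_s$, then \eqref{eq:radial} and \eqref{eq:foc} give $(y+z')(\mu^n)\le(y+z)(\mu^n)+o_p(1)$, uniformly in $z'$. Using also \eqref{eq:angle} and \eqref{eq:constraint}, we have
\begin{equation}\label{eq:norming}
z'(\mu^n)\le z(\mu^n)+o_p(1),\qquad z(\mu^n)\ge\|w\|\big(\|\mu^n\|-2\|\mu_0\|\big)-o_p(1).
\end{equation}

\emph{Step 4: the limit.}
For each large $n$ select one realization satisfying \eqref{eq:ue}, in such a way that the $O_p(1)$ terms above stay bounded and the $o_p(1)$ terms tend to zero.
Along a further subsequence $t_n/R\to\theta$, and $a\mapsto(a_0G_n+a_1u+a_2e)(\mu^n)$ converges to a linear functional $x=(x_0,x_1,x_2)$ on $\R^3$. It satisfies
\begin{equation}\label{eq:limit}
\alpha x_1+\beta x_2=\eta,\qquad|x_1|\le M,\qquad|x_2|\le M .
\end{equation}
Put $a_\theta=(1,\theta\alpha,\theta\beta)$. Then $\|z\|\to R\,\Nm(a_\theta)\ge R\,\E|g|\ge R/2$, and $\|w\|\ge\|z\|/3$.
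So \eqref{eq:foc} and \eqref{eq:norming} show that, for large $R$, $x$ is $K$ times a subgradient of $\Nm$ at $a_\theta$, where
\[ K\ge\tfrac13\Big(\big(\tfrac R{6r}\big)^{1/(r-1)}-2\|\mu_0\|\Big). \]

Now let $R\to\infty$, so that $K\to\infty$ while $\alpha,\beta,\eta,M$ stay fixed.
The subgradient inequality gives $\Nm(a_\theta)-\Nm(1,0,0)\le|\theta|\eta/K$.
The left side is an even convex function of $\theta$ that vanishes only at zero. Hence $\theta\to0$.

If $\theta\ne0$ then differentiating $\Nm$ gives
\[ \frac{x_1}{x_2}=\frac{h(|\theta|\alpha)}{(|\theta|\beta)^{s-1}},\qquad h(a)=\E\big[|g+a|^{s-1}\mathrm{sgn}(g+a)\big]. \]
The function $h$ is smooth, with $h(0)=0$ and $h'(0)=\E|g|^s>0$, so this ratio is of exact order $|\theta|^{2-s}$.
If $\theta=0$ then $x_1=0$. This can occur only for $s=1$, since otherwise $x_2=0$ as well, contrary to \eqref{eq:limit}.
For $s<2$ we conclude that $x_1/x_2\to0$, so $x_2\to\eta/\beta=2M$.
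For $s>2$ we conclude that $x_2/x_1\to0$, so $x_1\to\eta/\alpha=2M$.
Both contradict \eqref{eq:limit}.
\end{proof}

\subsection{Simultaneous Estimation in a Gaussian Shift}

The core of Theorems~\ref{thm:plugin} and~\ref{thm:price} is finite dimensional.
Let $(S,\|\cdot\|)$ be a finite dimensional normed space carrying also a Euclidean norm $|\cdot|$ with inner product $\langle\cdot,\cdot\rangle$.
We observe $\theta+\xi$, where $\xi$ is standard normal with respect to $|\cdot|$.

\begin{mydef}
A measurable map $T:S\to S$ is \emph{$\kappa$-good} if
\[ \E\big[F(T(\theta+\xi)-\theta)^2\big]\le\kappa^2\min\{\|F\|,|F|\}^2\qquad\text{for all }F\in S^*,\ \|\theta\|\le1 . \]
\end{mydef}

Let $T$ be $\kappa$-good. As $T(\xi)$ is square integrable, its mean $m(\theta)=\E T(\theta+\xi)$ is smooth on $S$.
For $\|\theta\|\le1$ the bound in terms of $|F|$ controls the whole bias vector:
\begin{equation}\label{eq:bias}
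|m(\theta)-\theta|\le\kappa .
\end{equation}
The bound in terms of $\|F\|$ says that $V_\theta h=\E[(T(\theta+\xi)-\theta)h(\xi)]$ defines a bounded operator from a Hilbert space into $S$:
\begin{equation}\label{eq:V}
\|V_\theta h\|\le\kappa\,(\E h(\xi)^2)^{1/2}.
\end{equation}
The two are linked by the likelihood ratio $\rho_x(\xi)=\exp(\langle x,\xi\rangle-|x|^2/2)$, through the identity
\begin{equation}\label{eq:shift}
m(\theta+x)=\theta+V_\theta\rho_x .
\end{equation}
Thus $m$ is close to the identity, and yet its local increments factor through a Hilbert space.
We exploit this with two priors.
The first argument is related to the van Trees inequality \cite{gill95} and the second to constrained risk inequalities \cite{brown96}.

\begin{lemma}\label{lem:dense}
Suppose a $\kappa$-good map exists and $\E\|\sum g_ix_i\|^2\le\frac14$. Then there are $x_i'\in S$ with
\[ \|x_i'\|\le\kappa|x_i|,\qquad\sum|x_i-x_i'|^2\le9\kappa^2 . \]
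\end{lemma}

\begin{proof}
Let $G=\sum g_ix_i$ and $\psi=(1-\|G\|)_+$, so that $\E\psi\ge\frac12$. Put $x_i'=\E[\psi\,Dm(G)x_i]/\E\psi$.
Differentiating \eqref{eq:shift} at $x=0$ and using \eqref{eq:V} gives $\|Dm(\theta)x\|\le\kappa|x|$ for $\|\theta\|\le1$. This proves the first claim.

Let $B=m(G)-G$ and let $\partial_i$ denote differentiation in $g_i$. Gaussian integration by parts gives
\[ (\E\psi)(x_i'-x_i)=\E[\psi\,\partial_iB]=\E[g_i\psi B]-\E[B\,\partial_i\psi]. \]
By Bessel's inequality and \eqref{eq:bias}, $\sum|\E[g_i\psi B]|^2\le\kappa^2$.
The gradient of $\psi$ vanishes where $\|G\|>1$, and
\[ \sum(\partial_i\psi)^2\le\sup_{\|F\|\le1}\sum F(x_i)^2\le\tfrac14 \]
almost everywhere. So $\sum|\E[B\,\partial_i\psi]|^2\le\kappa^2/4$, and $(\sum|x_i-x_i'|^2)^{1/2}\le2(\kappa+\kappa/2)$.
\end{proof}

\begin{lemma}\label{lem:sparse}
Suppose a $\kappa$-good map exists and $k\ge4\kappa^2$ is a positive integer. Let $(p_i)$ be a finite probability vector and let $x_i\in S$ satisfy $|x_i|=1$ and $\|x_i\|\le1/k$. Then there are $x_i'\in S$ with
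\[ \sum p_i\langle x_i,x_i'\rangle\ge\frac12,\qquad\E\Big\|\sum\sqrt{p_i}\,g_ix_i'\Big\|^2\le2\kappa^2 . \]
\end{lemma}

\begin{proof}
Let $X_1,\dots,X_k$ be independent, each equal to $\pm x_i$ with probability $p_i/2$, and let $\Theta=\sum X_j$.
Then $\|\Theta\|\le1$ and $\E|\Theta|^2=k$. By \eqref{eq:bias},
\[ k\,\E\langle X_1,m(\Theta)\rangle=\E\langle\Theta,m(\Theta)\rangle\ge k-\kappa\sqrt k\ge k/2 . \]
So there is a value $\theta$ of $X_2+\dots+X_k$ for which $\E\langle X_1,m(\theta+X_1)\rangle\ge\frac12$. This is the first claim, with
\[ x_i'=\tfrac12\big(m(\theta+x_i)-m(\theta-x_i)\big)=V_\theta h_i,\qquad h_i=\tfrac12(\rho_{x_i}-\rho_{-x_i}). \]
We have $\E h_i(\xi)^2=\sinh1\le2$, and the operator $V_\theta$ is the same for all $i$.
Applying \eqref{eq:V} to $\sum\sqrt{p_i}g_ih_i$ and averaging over the $g_i$ gives the second claim.
\end{proof}

It remains to choose the noise. We obtain it from the mean Hessian of the squared norm at an extremal Gaussian vector, by a variational argument in the spirit of John's ellipsoid theorem.

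\begin{proposition}\label{prop:finite}
There is an absolute constant $c_0$ such that, if $\kappa\ge1$ and $d(S)>c_0\kappa^5$, then for some Euclidean norm on $S$ no $\kappa$-good map exists.
\end{proposition}

\begin{proof}
Suppose a $\kappa$-good map exists for every Euclidean norm.
We may assume that $\varphi=\frac12\|\cdot\|^2$ is smooth with positive definite Hessian away from the origin.
Indeed, some norm of the form $\|x\|'=((\sum_jF_j(x)^{2l})^{1/l}+|x|_0^2)^{1/2}$, with $|\cdot|_0$ Euclidean, has these properties and satisfies $\|x\|\le\|x\|'\le2\|x\|$.
Passing to it changes $\kappa$ and $d(S)$ by at most a factor $2$.
The Hessian is homogeneous of degree zero, so it is bounded.

Both constants in Theorem~\ref{thm:Kw} are attained.
This is because, when $\sum\|u_i\|^2=1$, the covariance of $G=\sum g_iu_i$ ranges over the compact convex hull of $\{x\otimes x:\|x\|=1\}$.
For a family $(u_i)$ of non-zero vectors define the inner product
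\[ H(x,x')=\E\,D^2\varphi(G)[x,x'] . \]
Gaussian integration by parts gives $\sum H(u_i,u_i')=\E\,D\varphi(G)[\sum g_iu_i']$ for any $u_i'\in S$.
Since $D\varphi(G)[G]=\|G\|^2$ and $\|D\varphi(G)\|=\|G\|$, we have
\begin{equation}\label{eq:H}
\sum H(u_i,u_i)=\E\|G\|^2,\qquad\sum H(u_i,u_i')\le\big(\E\|G\|^2\big)^{1/2}\Big(\E\Big\|\sum g_iu_i'\Big\|^2\Big)^{1/2}.
\end{equation}
Adjoining a vector $\delta x$ to the family increases $\sum\|u_i\|^2$ by $\delta^2\|x\|^2$.
By dominated convergence it increases $\E\|G\|^2$ by $\delta^2H(x,x)+o(\delta^2)$.

\emph{Cotype.} Let $(u_i)$ attain $C_2$, scaled so that $\E\|G\|^2=\frac14$ and $\sum\|u_i\|^2=C_2^2/4$.
Extremality gives $H(x,x)\ge C_2^{-2}\|x\|^2$ for all $x$.
Take $|x|^2=a^2H(x,x)$ with $a=12\kappa$. Then $\|x\|\le C_2|x|/a$, and $\sum|u_i|^2=a^2/4$ by \eqref{eq:H}.
Lemma~\ref{lem:dense} yields
\[ \frac{C_2}2\le\Big(\sum\|u_i'\|^2\Big)^{1/2}+\Big(\sum\|u_i-u_i'\|^2\Big)^{1/2}\le\frac{\kappa a}2+\frac{3\kappa C_2}a=6\kappa^2+\frac{C_2}4 . \]
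So $C_2\le24\kappa^2$.

\emph{Type.} Let $(u_i)$ attain $T_2$, scaled so that the numbers $p_i=\|u_i\|^2$ sum to one.
Extremality gives $H(x,x)\le T_2^2\|x\|^2$ for all $x$, and by \eqref{eq:H} equality holds at every $u_i$.
Let $k=\lceil4\kappa^2\rceil$, take $|x|^2=k^2H(x,x)/T_2^2$, and put $x_i=u_i/(k\sqrt{p_i})$.
Then $|x_i|=1$ and $\|x_i\|=1/k$. Lemma~\ref{lem:sparse} and \eqref{eq:H} yield
\[ \frac12\le\sum p_i\langle x_i,x_i'\rangle=\frac k{T_2^2}\sum H(u_i,\sqrt{p_i}\,x_i')\le\frac{\sqrt2\,k\kappa}{T_2}. \]
So $T_2\le15\kappa^3$. Theorem~\ref{thm:Kw} now gives $d(S)\le360\kappa^5$ for the smoothed norm, which proves the proposition.
\end{proof}

\subsection{Construction of the Design -- Proof of Theorems~\ref{thm:plugin} and~\ref{thm:price}}

Both theorems reduce to refuting the uniform bound
\begin{equation}\label{eq:star}
\Risk_n(F,\mu)\le K\min\{\|F\|,\,n^{-1/2}|F|_\phi\}\qquad\text{for all }F\in\Y,\ \|\mu-\mu_0\|\le\varepsilon .
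\end{equation}

\begin{lemma}\label{lem:baire2}
If a sequence of estimators has the plug-in property, then there are $K<\infty$, $\varepsilon>0$ and $\mu_0\in\X$ such that \eqref{eq:star} holds for all large $n$.
\end{lemma}

\begin{proof}
Since $\|F\|\le|F|_\phi$ and $|\cdot|_\phi$ is lower semi-continuous on $\Y$, the regular functionals form a Banach space $\Y_\phi$ under $|\cdot|_\phi$. The sets
\[ \{(\mu,F,F')\in\X\times\Y\times\Y_\phi:\ \Risk_n(F,\mu)+\sqrt n\,\Risk_n(F',\mu)\le k\text{ for all }n\ge k\},\qquad k\in\mathbb N, \]
cover the product. They are closed by Fatou's lemma, because the likelihood is continuous in $\mu$.
By Baire's theorem one of them contains a ball.
As $\Risk_n(\cdot,\mu)$ is subadditive and absolutely homogeneous, \eqref{eq:star} follows.
\end{proof}

The next lemma turns an estimator in the spline model into a good map.

\begin{lemma}\label{lem:simulate}
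Let $P:\X\to S$ be linear with coordinates in $\Y$, and let $\mu_0\in\X$.
For each $\|\theta\|\le1$ let $\nu_\theta\in\X$ satisfy $P\nu_\theta=\theta$.
Let $A\in\sigma(L_1,\dots,L_n)$ have probability at least $\frac12$.
Suppose that on $A$ we have $(L_i\nu_\theta)_{i\le n}=B\theta$ for all $\|\theta\|\le1$, where $B:(S,|\cdot|)\to\ell_2^n$ is a linear contraction depending measurably on the $L_i$.
If some estimator satisfies
\[ \Risk_n(F\circ P,\mu_0+\nu_\theta)\le\kappa\min\{\|F\|,|F|\}\qquad\text{for all }F\in S^*,\ \|\theta\|\le1, \]
then a $\sqrt2\kappa$-good map exists.
\end{lemma}

\begin{proof}
Given $\theta+\xi$, independently draw $(L_i)$ conditioned on $A$ and a standard normal vector $\xi'\in\R^n$. Put
\[ y=(L_i\mu_0)_{i\le n}+B(\theta+\xi)+(\mathrm{Id}-BB^*)^{1/2}\xi' . \]
These data follow \eqref{eq:model} with $\mu^\dagger=\mu_0+\nu_\theta$, conditioned on $A$.
Conditioning at most doubles a mean square error, so $P(\hat\mu^n-\mu_0)$ obeys the required bound.
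By Jensen's inequality, so does its average over $(L_i)$ and $\xi'$.
\end{proof}

We now show that any finite part of a design can be extended so as to defeat \eqref{eq:star} at one sample size.

\begin{lemma}\label{lem:stage}
Let $\phi_0$ be a finitely supported measure of mass less than one on the unit ball of $\Y$, and let $\Y_0$ be the span of its support.
Let $K\ge1\ge\varepsilon>0$ and suppose $d(\Y/\Y_0)>c_0(3K/\varepsilon)^5$.
Then for every large $n$ there is a finitely supported $\phi_1\ge\phi_0$ on the unit ball, of mass $1-\frac1{4n}$, such that \eqref{eq:star} fails for every design $\phi\ge\phi_1$, every $\mu_0$ and every estimator.
\end{lemma}

\begin{proof}
Choose a finite dimensional $E\subset\Y/\Y_0$ with $d(E)>c_0(3K/\varepsilon)^5$.
Let $S$ be $E^*$ with its norm divided by $\varepsilon$, so that $S^*=E$ with $\|F\|_{S^*}=\varepsilon\|F\|_E$.
By Proposition~\ref{prop:finite} there is a Euclidean norm on $S$ for which no $(3K/\varepsilon)$-good map exists.
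Write it as $|\theta|^2=\sum_{j\le l}e_j(\theta)^2$ for a basis $e_1,\dots,e_l$ of $E$, and choose representatives $\tilde e_j\in\Y$.
Define $P$ by $e_j(P\mu)=\tilde e_j(\mu)$.
By the Hahn--Banach theorem each $\theta$ in the unit ball of $S$ extends to a $\nu_\theta\in\X$ that vanishes on $\Y_0$ and has norm at most $\varepsilon$. Then $P\nu_\theta=\theta$.

Let $\pi$ be $1-\frac1{4n}$ minus the mass of $\phi_0$, and put
\[ \phi_1=\phi_0+\frac\pi l\sum_{j=1}^l\delta_{\gamma\tilde e_j},\qquad\gamma^2=\frac l{2n\pi}. \]
For large $n$ the new atoms lie in the unit ball.
Let $\phi\ge\phi_1$ be a design.
Let $A$ be the event that $L_1,\dots,L_n$ all lie in the support of $\phi_1$ and that each $\gamma\tilde e_j$ occurs at most $2n\pi/l=\gamma^{-2}$ times.
By a union bound and Chebyshev's inequality $\PP(A)\ge\frac34-o(1)$, uniformly in $\phi$.
On $A$ each $L_i\nu_\theta$ equals $0$ or some $\gamma e_j(\theta)$, and $\sum(L_i\nu_\theta)^2\le|\theta|^2$.

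Suppose \eqref{eq:star} holds and let $F\in E$.
Since $n|\nu|_\phi^2\ge\frac12|P\nu|^2$, the risk for $F\circ P$ at $\mu_0+\nu_\theta$ is at most $\sqrt2K|F|$.
Next, $F\circ P$ is a representative of $F$, so $F\circ P=F'+y$ with $\|F'\|=\|F\|_E$ and $y\in\Y_0$.
As $E$ and $\Y_0$ are finite dimensional and $\phi\ge\phi_0$, we have $|y|_\phi\le C\|F\|_E$ with $C$ independent of $n$, $\phi$ and $F$.
For $n\ge C^2$ the risk is therefore also at most
\[ K\|F'\|+Kn^{-1/2}|y|_\phi\le2K\|F\|_E=(2K/\varepsilon)\|F\|_{S^*}. \]
Lemma~\ref{lem:simulate} produces a $(2\sqrt2K/\varepsilon)$-good map, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
Suppose $\|\nu\|\le\|\nu\|_H\le D\|\nu\|$ for a Hilbert norm on $\X$.
Replacing $\|\cdot\|$ by $\|\cdot\|_H$ increases neither the norms of the $L_i$ nor $\omega_n(F)$.
By Lemma~\ref{lem:modulus}(ii), the spline with penalty $n^{-1}\|\mu\|_H^2$ satisfies
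\begin{equation}\label{eq:positive}
\Risk_n(F,\mu)\le\sqrt2\max\{1,D\|\mu\|\}\,\omega_n(F).
\end{equation}
This is the upper bound.

Conversely, if $\kappa(\X)<\infty$ then for every design and every $n$ some estimator satisfies \eqref{eq:star} with $K=1+\kappa(\X)$, $\varepsilon=1$ and $\mu_0=0$.
Any measure of mass less than one on the unit ball can be completed to a design.
So Lemma~\ref{lem:stage} with $\phi_0=0$ forces $d(\X)=d(\Y)\le c_03^5(1+\kappa(\X))^5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plugin}]
If $d(\X)<\infty$, then \eqref{eq:positive} and the properties of $\omega_n$ give the plug-in property for every design.

Let $d(\X)=\infty$. Then $d(\Y/\Y_0)=\infty$ for every finite dimensional $\Y_0$.
Let $(b_k)$ be dense in the unit ball of $\Y$, and put $\psi_0=0$.
Given a finitely supported $\psi_{k-1}$ of mass less than one, place half of the missing mass at $b_k$.
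Then apply Lemma~\ref{lem:stage} with $K=k$, $\varepsilon=1/k$ and a sample size $n_k\ge k$, and call the resulting measure $\psi_k$.
The $\psi_k$ increase to a probability measure $\phi$. It charges every $b_k$, so it is a design.

If some sequence of estimators had the plug-in property for $\phi$, then by Lemma~\ref{lem:baire2} it would satisfy \eqref{eq:star} with $n=n_k$, $K=k$ and $\varepsilon=1/k$ for all large $k$.
This is impossible because $\phi\ge\psi_k$.
\end{proof}

\section{Application to the Special Spline Model}\label{sec:Ex}

The design just constructed was adapted to the space. In Sobolev spaces no such adaptation is necessary.
Let $m\ge1$ be an integer, $1<q<\infty$, and
\[ \X=W^{m,q}(0,1),\qquad\|\mu\|=\|\mu\|_{L^\infty}+\|\mu^{(m)}\|_{L^q},\qquad L_i\mu=\mu(t_i), \]
where the $t_i$ are iid uniform on $(0,1)$. With $\Y=\X^*$, Assumptions \ref{ass:space} and \ref{ass:design} hold.
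We have $|\nu|_\phi=\|\nu\|_{L^2}$, so the regular functionals are the integrals $\int h\mu$ with $h\in L^2$.

\begin{theorem}\label{thm:special}
In this model, with standard normal noise, estimators with the plug-in property exist if and only if $q=2$.
\end{theorem}

\begin{proof}
For $q=2$ apply Theorem~\ref{thm:plugin}.
Let $q\ne2$, suppose such estimators exist, and take $K,\varepsilon,\mu_0$ from Lemma~\ref{lem:baire2}.

\emph{Reduction to $\ell_q^N$.}
Fix a non-zero $\chi\in C_c^\infty(0,1)$ and let
\[ \zeta_j(t)=N^{1/q-m}\chi^{(m)}(Nt-j+1),\qquad j=1,\dots,N . \]
These functions have disjoint supports and a common $L^2$ norm $a=cN^{1/q-m-1/2}$.
Put $S=\ell_q^N$, $\nu_\theta=\sum\theta_j\zeta_j$ and $(P\mu)_j=a^{-2}\int\mu\zeta_j$, so that $P\nu_\theta=\theta$.
After multiplying $\chi$ by a small constant, $\|\nu_\theta\|\le\varepsilon\|\theta\|_q$ for all $N$.
Integrating by parts $m$ times and using H\"older's inequality gives
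\[ |(P\mu)_j|\le C\|\mu^{(m)}\|_{L^q((j-1)/N,\,j/N)}, \]
so $\|P\mu\|_q\le C\|\mu\|$. Moreover $|F\circ P|_\phi=\|F\|_2/a$.

Fix $\sigma>0$, and take $|\theta|=\|\theta\|_2/\sigma$ and $n=\lfloor(2\sigma^2a^2)^{-1}\rfloor$.
Then $n/N$ is of order $N^{2m-2/q}$, a positive power of $N$.
The variables $\zeta_j(t_i)^2$ have mean $a^2$ and are bounded by $CNa^2$.
By Chernoff's inequality the event
\[ A=\Big\{\sum_i\zeta_j(t_i)^2\le2na^2\text{ for all }j\Big\} \]
has probability at least $1-Ne^{-cn/N}\to1$. On $A$ we have $\sum_i(L_i\nu_\theta)^2\le|\theta|^2$.
For large $N$ we also have $n^{-1/2}|F\circ P|_\phi\le2|F|$.
So \eqref{eq:star} and Lemma~\ref{lem:simulate} give a $\kappa$-good map on $\ell_q^N$ for all large $N$, where $\kappa\ge1$ depends on neither $\sigma$ nor $N$.

\emph{The case $q>2$.}
Take $\sigma=2\kappa$ and $x_i=c_1N^{-1/q}e_i$, where $(e_i)$ is the standard basis and $c_1>0$ is so small that $\E\|\sum g_ix_i\|_q^2\le\frac14$ for all $N$.
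In Lemma~\ref{lem:dense} we have $\|x_i'\|_q\le\frac12c_1N^{-1/q}$.
Comparing $i$th coordinates gives $|x_i-x_i'|\ge|x_i|/2$.
Hence $c_1N^{1/2-1/q}\le12\kappa^2$, which is false for large $N$.

\emph{The case $q<2$.}
Take $k=\lceil4\kappa^2\rceil$, $\sigma=1/k$, $x_i=e_i/k$ and $p_i=1/N$, and let $q'>2$ be the conjugate exponent.
Lemma~\ref{lem:sparse} and H\"older's inequality give
\[ \frac12\le\frac kN\sum_i(x_i')_i=\frac k{\sqrt N}\,\E\Big[\Big(\sum_jg_je_j\Big)\cdot\Big(\sum_iN^{-1/2}g_ix_i'\Big)\Big]\le Ck\kappa N^{1/q'-1/2}, \]
which is again false for large $N$.
\end{proof}

\end{document}
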